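# ASYMPTOTIC ADMISSIBILITY AMONG NON-NEGATIVE KERNEL DENSITY ESTIMATORS ON THE HALF-LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constant in the $n^{-4/5}$ mean integrated squared error (MISE) of density estimators on $[0,\infty)$ whose kernel is an arbitrary non-random, non-negative function of the location, the observation and the sample size. Under the smoothness conditions of Chen (2000), two estimators are shown to have a smaller optimal MISE than both of his gamma kernel estimators at every density. The first is asymptotically admissible among all non-negative kernel estimators: a competitor that does as well at every density agrees with it up to $o(n^{-2/5})$ in $L^2$. The second integrates to one and has the same property among the competitors that integrate to one. Both multiply the optimal MISE of the better gamma estimator by at most $(36\pi/125)^{2/5}\approx0.961$, and no non-negative family with bias and variance expansions of the same orders guarantees a smaller factor. For smooth, compactly supported densities that are constant near the origin, we also give a necessary and sufficient test for the admissibility of general bandwidth and shift functions.

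*Key words and phrases:* Admissibility, asymmetric kernels, Epanechnikov kernel, gamma kernels, Hardy's inequality.

## 1. Introduction

How small can the MISE of a non-negative kernel estimator be when the density is supported on $[0,\infty)$? Chen (2000) answered this for the order of magnitude. His two gamma kernel estimators have no boundary bias and attain the rate $n^{-4/5}$. Later work includes generalized gamma kernels (Hirukawa and Sakudo (2015)), kernels generated by general symmetric densities (Kakizawa (2018)), estimators that integrate to one (Jeon and Kim (2013)), a unified calculation of bias and variance (Hoffmann and Jones (2015)) and minimax rates under $L^p$ loss (Ouimet (2026)).

The constant in front of $n^{-4/5}$ has been optimized within particular families. The parabola is the best shape for a non-negative convolution kernel (Epanechnikov (1969)). Among gamma kernels with scale $b$ and shape $x/b+\tau$, the best shift is $\tau=1/4$ (Igarashi and Kakizawa (2014)). These two results are the closest to ours. They leave open whether more can be gained at every density by changing the bandwidth law, varying the shift or the total weight with $x$, or putting a little weight far from $x$. Cline (1988) studied a different kind of admissibility, for signed convolution kernels at a fixed sample size.

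Here the comparison is with all non-negative kernels, without conditions on their shape, moments or support. Our first estimator combines the two known ingredients above, and the new result is that it cannot be uniformly improved. Our second estimator is itself a probability density and cannot be uniformly improved among such kernel estimators. The first result rests on an integral test for admissibility, in the spirit of the parametric criteria of Brown (1971) and Ghosh and Sinha (1981). Our analysis of the bias borrows the positive maximum principle of Courrège (1966).

All results are asymptotic and concern non-random kernels. Signed kernels and non-linear corrections, which can give faster rates for smoother densities (Igarashi and Kakizawa (2020)), are outside the class.

Sections 2 and 3 treat the bias and the variance, first for the two estimators and then for arbitrary kernels. Section 4 compares the MISE with that of the gamma estimators. The admissibility theorems are proved in Section 5, and Section 6 gives examples.

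## 2. Non-negative kernel estimators and their bias

The norm and inner product of $L^2(0,\infty)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The notation $C_c$, $C_c^j$ refers to compact support in $(0,\infty)$. Let $\mathcal F$ be the class used by Chen (2000), namely the densities $f\in C^2[0,\infty)$ with $\|f'\|<\infty$ and $\|xf''\|<\infty$. Such densities are uniformly continuous and hence bounded. Let $\mathcal D$ be the linear space of functions in $C^2[0,\infty)$ that are constant near $0$ and vanish near $\infty$.

Given independent observations $X_1,\dots,X_n$ from $f$, a *non-negative kernel estimator* is
$$\tilde f_n(x)=n^{-1}\sum_{i=1}^nK_n(x,X_i),\tag{2.1}$$
where $K_n\ge0$ is measurable and non-random. It is *proper* if $\int K_n(x,t)\,dx=1$ for all $t$.

### 2.1 Two estimators

For $b>0$ and $y=x+b/4$, let $\hat f_E$ be the estimator with kernel
$$K^E_b(x,t)=\frac{\{5by-(t-y)^2\}_+}{\int_0^\infty\{5by-(u-y)^2\}_+\,du}.$$
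Let $\hat f_P$ be the estimator with kernel
$$K^P_b(x,t)=\frac6{5\pi b}\int_0^\pi\Big\{1-\frac4{5b}\big(x+t-2\sqrt{xt}\cos\vartheta\big)\Big\}_+^{1/2}d\vartheta .$$
To interpret the latter, let $Z=(Z_1,Z_2)$ have density $\frac3{2\pi}(1-|z|^2)_+^{1/2}$ in the plane, so that $EZ_i^2=1/5$. Polar coordinates show that $K^P_b(x,\cdot)$ is the density of
$$\big|(\sqrt x,0)+\tfrac12\sqrt{5b}\,Z\big|^2=x+\sqrt{5bx}\,Z_1+\tfrac54b|Z|^2.\tag{2.2}$$
Since $K_b^P$ is symmetric in $x$ and $t$, the estimator $\hat f_P$ is proper.

We set $\tau=1/4$ for $\hat f_E$ and $\tau=1/2$ for $\hat f_P$. Let $K_b$ be either kernel, and let $\xi_x$ have density $K_b(x,\cdot)$. The following hold with an absolute constant $C$.

* (K1) If $x\le36b$, then $\xi_x\le51b$ and $K_b(x,\cdot)\le C/b$.
* (K2) If $x>36b$, then $|\xi_x-x|\le3\sqrt{bx}<x/2$ and $K_b(x,\cdot)\le C/\sqrt{bx}$. Also $E\xi_x=x+\tau b$ and $E(\xi_x-x)^2=bx+O(b^2)$.
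* (K3) For fixed $t>0$ and $z$, $\sqrt{5bt}\,K_b(t+z\sqrt{5bt},t)\to\frac34(1-z^2)_+$ as $b\to0$.

For $K_b^E$ these are immediate, because at most half of the parabola is cut off, and none of it when $y\ge5b$. For $K_b^P$, the supports and moments come from (2.2), and $K_b^P\le6/(5b)$. Moreover,
$$x+t-2\sqrt{xt}\cos\vartheta=(\sqrt x-\sqrt t)^2+4\sqrt{xt}\sin^2(\vartheta/2).$$
Thus only $\vartheta\le C\sqrt b\,(xt)^{-1/4}$ contributes, which gives the bound in (K2). The substitution $\vartheta=u\sqrt{5b/(4t)}$ gives the limit $\frac3\pi\int_0^\infty(1-z^2-u^2)_+^{1/2}du=\frac34(1-z^2)_+$ in (K3).

**Lemma 1.** *For $f\in\mathcal F$ and either estimator $\hat f$, $b^{-1}(E\hat f-f)\to\frac12xf''+\tau f'$ in $L^2$ as $b\to0$.*

*Proof.* By (K1) and the Cauchy–Schwarz inequality,
$$\int_0^{36b}(E\hat f-f)^2\le Cb^2\int_0^{51b}f'^2=o(b^2).$$
Let $g^*\in L^2$ be the Hardy–Littlewood maximal function of $tf''(t)$. For $x>36b$, (K2) gives
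$$|f(\xi_x)-f(x)-f'(x)(\xi_x-x)|\le3\sqrt{bx}\int_{|t-x|\le3\sqrt{bx}}|f''(t)|\,dt\le36b\,g^*(x).$$
So $b^{-1}|E\hat f-f|\le|f'|+36g^*$ on this range. Taylor's formula and (K2) give pointwise convergence, and dominated convergence completes the proof. ∎

By (K1) and (K2), the bias is also $O(b)$ uniformly on bounded subsets of $[0,\infty)$. Neither estimator has boundary bias.

### 2.2 Arbitrary kernels

For the estimator (2.1), put $T_nf(x)=\int K_n(x,t)f(t)\,dt$ and
$$A_nf=n^{2/5}(T_nf-f),\qquad W_n(f)=n^{-1/5}\iint K_n^2(x,t)f(t)\,dt\,dx .$$
Whenever it is finite, the normalized MISE is
$$r_n(f):=n^{4/5}E\|\tilde f_n-f\|^2=\|A_nf\|^2+W_n(f)-n^{-1/5}\|T_nf\|^2 .$$
Call the estimator *regular* if $\limsup r_n(f)<\infty$ for every density in $\mathcal D$.

To avoid repeated extraction of subsequences, we write Lim for the limit along a fixed free ultrafilter on the positive integers. A real sequence converges to $r$ exactly when its Lim is $r$ for every such ultrafilter.

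Let $W(f)=\operatorname{Lim}W_n(f)\in[0,\infty]$ for $f\ge0$. Let $Af$ be the weak Lim of $A_nf$ whenever this sequence is eventually bounded in $L^2$. Then $A$ is linear, and for a regular estimator it is defined on all of $\mathcal D$. For any density with $\limsup r_n(f)<\infty$ and $f\in L^2$, weak lower semicontinuity gives
$$\operatorname{Lim}r_n(f)\ge\|Af\|^2+W(f).\tag{2.3}$$

For a regular estimator, define $\mu_n(dx,dt)=n^{2/5}(t-x)^2K_n(x,t)\,dx\,dt$. If $\eta\in C_c$ and $\chi\in C_c^2$ are non-negative, then
$$\int\eta(x)\chi(t)\,d\mu_n=\langle\eta,\;A_n(t^2\chi)-2xA_n(t\chi)+x^2A_n\chi\rangle .$$
The right side is eventually bounded. By the Riesz representation theorem, $\mu_n$ has a vague Lim $\mu$ on $(0,\infty)^2$, and the same identity holds for $\mu$ and $A$. Hence the $x$-marginal of $\chi(t)\mu$ has a locally square integrable density. In particular, the part of $\mu$ on the diagonal $t=x$ has the form $\alpha(x)\,dx$ with $0\le\alpha\in L^2_{\rm loc}(0,\infty)$. The function $\alpha$ plays the role of a squared local bandwidth.

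**Lemma 2.** *Let the estimator be regular.*

(i) *Let $H(x,t)=\sum_{j=1}^r\eta_j(x)f_j(t)$, where $f_j\in\mathcal D$ and the $\eta_j$ are continuous on an open interval $J\subset(0,\infty)$. If $H\ge0$ and $H(x,x)=0$, then*
$$\sum_j\eta_j(x)Af_j(x)\ge\tfrac12\alpha(x)\,\partial_t^2H(x,x)\quad\text{a.e. on }J.$$

(ii) *Let $0\le\psi\in C_c^2$ and $f_\omega(x)=\psi(x)(1+\cos\omega x)$. Then*
$$\liminf_{\omega\to\infty}\omega^{-2}\|Af_\omega\|\ge\|\alpha\psi\|/\sqrt8 .$$

*Proof.* (i) We have $\partial_tH(x,x)=0$. So $q=H/(t-x)^2$ extends to a continuous non-negative function with diagonal value $\frac12\partial_t^2H(x,x)$. Take $0\le\eta\in C_c$ supported in $J$, and $\chi\in C_c^2$ with $0\le\chi\le1$ and $\chi=1$ on the support of $\eta$. Then
$$\Big\langle\eta,\sum_j\eta_jA_nf_j\Big\rangle=\int\eta(x)q\,d\mu_n\ge\int\eta(x)\chi(t)q\,d\mu_n .$$
Take Lim and discard the off-diagonal part of $\mu$.

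(ii) Let $\eta\in C_c$ and $\eta_\omega=\eta\cos\omega x$. Let $\chi$ be a cutoff as above, equal to one on the supports of $\eta$ and $\psi$. Define the continuous function $q_\omega$ by
$$f_\omega(t)=f_\omega(x)+f_\omega'(x)(t-x)+(t-x)^2q_\omega(x,t).$$
Multiplying by $\chi(t)$, applying $A_n$ and taking Lim, we obtain
$$\langle\eta_\omega,Af_\omega\rangle=\langle\eta_\omega(f_\omega-xf_\omega'),A\chi\rangle+\langle\eta_\omega f_\omega',A(t\chi)\rangle+\int\eta_\omega(x)\chi(t)q_\omega\,d\mu .$$
The first two terms are $O(\omega)$. The functions $\omega^{-2}q_\omega$ are uniformly bounded and tend to zero off the diagonal. On the diagonal they equal $-\frac12\psi\cos\omega x+O(\omega^{-1})$. Dominated convergence and the Riemann–Lebesgue lemma give
$$\omega^{-2}\langle\eta_\omega,Af_\omega\rangle\to-\tfrac14\langle\eta,\alpha\psi\rangle,\qquad\|\eta_\omega\|\to\|\eta\|/\sqrt2 .$$
Apply the Cauchy–Schwarz inequality and take the supremum over $\eta$. ∎

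## 3. Variance

Write $\kappa=3/(5\sqrt5)$ and $V(f)=\int_0^\infty x^{-1/2}f(x)\,dx$, which is finite on $\mathcal F$.

**Lemma 3.** *For $f\in\mathcal F$, the integrated variance of $\hat f_E$ and of $\hat f_P$ is $n^{-1}b^{-1/2}\{\kappa V(f)+o(1)\}$ as $b\to0$.*

*Proof.* The integrated variance is $n^{-1}(\iint K_b^2f-\|E\hat f\|^2)$. Lemma 1 gives $\|E\hat f\|=O(1)$. By (K1), the range $x\le36b$ contributes $O(1)$ to the double integral. The rest is $b^{-1/2}\int w_bf$, where
$$w_b(t)=b^{1/2}\int_{36b}^\infty K_b^2(x,t)\,dx .$$
By (K2), only those $x$ with $2t/3\le x\le2t$ and $|x-t|\le3\sqrt{2bt}$ contribute, so $w_b(t)\le Ct^{-1/2}$. The substitution $x=t+z\sqrt{5bt}$ and (K3) give $w_b(t)\to\kappa t^{-1/2}$. Dominated convergence now applies. ∎

The next lemma carries Epanechnikov's bound over to arbitrary kernels.

**Lemma 4.** *Let the estimator be regular, and let $f\ge0$ be continuous and not identically zero. Then $W(f)>0$. If $a$ is positive and continuous on $(0,\infty)$ and $\alpha\le a$ a.e., then*
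$$W(f)\ge\kappa\int a^{-1/2}\Big\{1+\frac12\Big(1-\frac\alpha a\Big)\Big\}f .$$

*Proof.* For now let $a$ be any positive continuous function, and put $\gamma=\sqrt{5a}$. Take $0\le\phi\in C_c$ with $\phi<f$ on its support. Let $\beta_\delta$ be continuous with values in $[0,1]$, equal to one on $[-\delta/2,\delta/2]$ and to zero outside $[-\delta,\delta]$. For small $\delta$, the function $\Phi(x,t)=\phi(x)\beta_\delta(t-x)$ has compact support in $(0,\infty)^2$ and satisfies $\Phi(x,t)\le f(t)$.

For $K\ge0$ and real $p$ we have $K^2\ge2Kp-p_+^2$. Choosing
$$p=\frac{3n^{1/5}}{4\gamma(x)}\Big\{1-\frac{n^{2/5}(t-x)^2}{\gamma(x)^2}\Big\}$$
gives
$$W_n(f)\ge\iint\frac{3\Phi}{2\gamma}K_n\,dt\,dx-\int\frac{3\Phi}{2\gamma^3}\,d\mu_n-\int\frac{3\phi}{5\gamma}\,dx .$$
Let $0\le\chi\in C_c^2$ equal one on the $\delta$-neighbourhood of the support of $\phi$. For $x$ in that support,
$$0\le\chi(t)-\beta_\delta(t-x)\le4\delta^{-2}(t-x)^2\chi(t).$$
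The first term in the lower bound is therefore $\langle3\phi/(2\gamma),T_n\chi\rangle+O(n^{-2/5})$, which tends to $\int3\phi/(2\gamma)$. Taking Lim and then letting $\delta\to0$ yields
$$W(f)\ge\int\phi\Big(\frac9{10\gamma}-\frac{3\alpha}{2\gamma^3}\Big)=\kappa\int\phi\,a^{-1/2}\Big(\frac32-\frac\alpha{2a}\Big).$$
A large constant $a$ shows that $W(f)>0$. If $\alpha\le a$, let $\phi$ increase to $f$. ∎

## 4. Global properties

Let $B_\tau(f)=\|xf''+2\tau f'\|^2$. Lemmas 1 and 3 give the following result.

**Theorem 1.** *Let $f\in\mathcal F$. For $\hat f_E$ with $\tau=1/4$, and for $\hat f_P$ with $\tau=1/2$, as $b\to0$,*
$$MISE=\tfrac14b^2B_\tau(f)+\kappa n^{-1}b^{-1/2}V(f)+o(b^2+n^{-1}b^{-1/2}).\tag{4.1}$$
*The leading terms are minimized at $b^*=\{\kappa V/(nB_\tau)\}^{2/5}$, where their sum is*
$$MISE^*=\tfrac54\{\kappa V(f)\}^{4/5}B_\tau(f)^{1/5}n^{-4/5}.$$

Here $B_\tau>0$, since no density solves $xf''+2\tau f'=0$.

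The leading terms for the gamma estimators are those of (4.1) with $1/(2\sqrt\pi)$ in place of $\kappa$. Chen's first estimator $\hat f_1$ has $\tau=1$, and his second, $\hat f_2$, has $\tau=0$. We have corrected two misprints here: the term $xf'$ in his (4.2) should be $f'$, as in his (2.2), and minimizing his (4.3) gives the numerical factor $5/4$.

Both $f'^2$ and the derivative of $xf'^2$ are integrable, so $xf'^2$ vanishes at $0$ and $\infty$. Thus $2\langle xf'',f'\rangle=-\|f'\|^2$, and
$$B_\tau=B_{1/4}+4(\tau-\tfrac14)^2\|f'\|^2 .$$
In particular $B_{1/4}<B_{1/2}=B_0<B_1$. With $\theta=(36\pi/125)^{2/5}\approx0.961$, every $f\in\mathcal F$ therefore satisfies
$$\frac{MISE^*(\hat f_P)}{MISE^*(\hat f_2)}=\theta,\qquad\frac{MISE^*(\hat f_E)}{MISE^*(\hat f_2)}=\theta\Big(1-\frac{\|f'\|^2}{4\|xf''\|^2}\Big)^{1/5}<\theta.\tag{4.2}$$
The estimator $\hat f_E$ also improves by the factor $\theta$ on the gamma estimator with the best shift $\tau=1/4$.

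## 5. Admissibility

Suppose that an estimator has $r_n(f)\to R(f)$ for all densities in a class. A competitor *matches* $R$ if its own normalized MISE satisfies $\limsup r_n(f)\le R(f)$ for all these densities. The estimator is *(asymptotically) admissible* on the class if every competitor that matches $R$ has $r_n(f)\to R(f)$ for all of them. A competitor can then gain at one density only by losing at another. Unless we say otherwise, the competitors are all estimators (2.1).

### 5.1 An integral test

Let $a>0$ and $c$ be continuous on $(0,\infty)$, with $\int_0^1a^{-1/2}<\infty$. They represent a kernel with variance $n^{-2/5}a(x)$ and mean $x+n^{-2/5}c(x)$. Put
$$Lf=\tfrac12af''+cf',\qquad U(f)=\kappa\int a^{-1/2}f,\qquad R(f)=\|Lf\|^2+U(f).$$
Define also
$$s(x)=\exp\Big(-\int_1^x\frac{2c}a\Big),\qquad m=\frac1{as},\qquad S(x)=\int_x^\infty s\in(0,\infty].$$
Then $Lf=(f'/s)'/(2m)$.

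**Theorem 2.** *There is a non-negative kernel estimator with $r_n(f)\to R(f)$ for all densities in $\mathcal D$. It is admissible on $\mathcal D$ if and only if*
$$\int_0^1m^2=\infty\tag{5.1}$$
*and*
$$\int_1^\infty m^2\min(1,S)^2=\infty.\tag{5.2}$$
*Under these conditions, every estimator that matches $R$ on $\mathcal D$ has $A=L$ on $\mathcal D$.*

We first isolate the consequences of (5.2). We use the elementary fact that if a positive continuous $w$ is not square integrable on an open interval, then there are continuous $\varphi\ge0$, compactly supported in that interval, with $\int\varphi w=1$ and $\|\varphi\|$ arbitrarily small.

**Lemma 5.** *Assume (5.2). There are $e_k\in\mathcal D$ with $0\le e_k\le1$, $e_k=1$ on $[0,k]$ and $\|Le_k\|\le1/k$. If an estimator matches $R$ on $\mathcal D$, then $\alpha=a$ a.e., $W(f)\ge U(f)$ for all continuous $f\ge0$, and*
$$\|Af\|\le\|Lf\|\quad\text{for all }f\in\mathcal D.\tag{5.3}$$

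*Proof.* By (5.2), there is $0\le p\in C_c$ supported in $(k,\infty)$ with $\|p/m\|\le1/k$ and $\int pS>1$. By Tonelli's theorem, $\int_0^l(\int_0^xp)\,s(x)\,dx\ge1$ for some $l$ beyond the support of $p$. Since $m\notin L^2(l,\infty)$, there is $0\le q\in C_c$ supported in $(l,\infty)$ with $\int q=\int p$ and $\|q/m\|\le1/k$. Put $u(x)=\int_0^x(p-q)\ge0$. Then $e_k(x)=\int_x^\infty us\big/\int_0^\infty us$ has the required properties.

A matching estimator is regular. Applying (2.3) to $f/\int f$ gives
$$\|Af\|^2+\{W(f)-U(f)\}\int f\le\|Lf\|^2,\qquad0\le f\in\mathcal D.\tag{5.4}$$
Take $f=f_\omega$ from Lemma 2(ii). Since $\omega^{-2}\|Lf_\omega\|\to\|a\psi\|/\sqrt8$, we get $\|\alpha\psi\|\le\|a\psi\|$ for every $\psi$. Hence $\alpha\le a$ a.e., and Lemma 4 gives $W\ge U$.

Next take $f=e_k$ in (5.4). By Lemma 4,
$$\frac{\kappa k}2\int_0^ka^{-1/2}\Big(1-\frac\alpha a\Big)\le k^{-2}.$$
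Letting $k\to\infty$ shows that $\alpha=a$ a.e.

Inequality (5.4) now gives (5.3) for $f\ge0$. For general $f\in\mathcal D$ and $C=\sup|f|$, the function $f+Ce_k$ is non-negative for large $k$. Thus
$$\|Af\|\le\|A(f+Ce_k)\|+C\|Ae_k\|\le\|Lf\|+2C/k,$$
and (5.3) follows. ∎

*Proof of Theorem 2.* **Existence.** We prove slightly more. If $d$ is continuous on $(0,\infty)$ and square integrable on $(0,1)$, then the limit $\|Lf+df\|^2+U(f)$ is attained.

Let $k_n\to\infty$ so slowly that, for large $n$, the number $k_n$ and the suprema of $a$, $|c|$ and $|d|$ on $[1/k_n,k_n]$ are at most $n^{1/10}$. For $x$ in this interval, let $K_n(x,\cdot)$ be $1+n^{-2/5}d(x)$ times the Epanechnikov density with mean $x+n^{-2/5}c(x)$ and variance $n^{-2/5}a(x)$. Its support lies within $4n^{-3/20}=o(1/k_n)$ of $x$. For $x<1/k_n$, use the uniform density on $(0,1/k_n)$. For $x>k_n$, put $K_n=0$.

Fix a density $f\in\mathcal D$. Outside a fixed compact subinterval of $(0,\infty)$, we have $A_nf=df\,1_{[1/k_n,k_n]}$ for large $n$. On that subinterval, $A_nf\to Lf+df$ uniformly by Taylor's formula. Hence $A_nf\to Lf+df$ in $L^2$.

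Uniformly on $[1/k_n,k_n]$, we have $n^{-1/5}\int K_n^2(x,t)\,dt=\{1+o(1)\}\kappa a(x)^{-1/2}$. The range $x<1/k_n$ contributes $n^{-1/5}f(0)$ to $W_n(f)$. As $f$ is uniformly continuous with bounded support, $W_n(f)\to U(f)$.

**Sufficiency.** Assume (5.1) and (5.2), and let an estimator match $R$. Since $m$ is square integrable at neither end, there are $\zeta_k\in C_c^1$ with $0\le\zeta_k\le1$, $\zeta_k=1$ on $[1/k,k]$ and $\|\zeta_k'/m\|\to0$. Fix $0\le w\in C_c$ and put
$$u(x)=\int_0^x2mw,\qquad g_k(t)=\int_1^t\zeta_kus,\qquad h_k(t)=\int_1^t\zeta_ks .$$
Choose $l=l(k)\ge k$ beyond the support of $\zeta_k$, so large that $\{|g_k(\infty)|+|h_k(\infty)|\}/l\to0$. Then $g_ke_l$ and $h_ke_l$ belong to $\mathcal D$. As $u$ is bounded, we have in $L^2$
$$L(g_ke_l)=\zeta_kw+\frac{u\zeta_k'}{2m}+g_k(\infty)Le_l\to w,\qquad L(h_ke_l)\to0,\qquad Le_l\to0.\tag{5.5}$$
Thus $L\mathcal D$ is dense in $L^2$. By (5.3), there is a unique linear contraction $Q$ of $L^2$ with $A=QL$ on $\mathcal D$.

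Because $u$ is non-decreasing,
$$H(x,t)=e_l(t)\int_x^t\zeta_k(y)\{u(y)-u(x)\}s(y)\,dy\ge0 .$$
For $x\in(1/k,k)$, we have $\partial_t^2H(x,x)=u's=2w/a$. Lemma 2(i), with $\alpha=a$, gives
$$A(g_ke_l)-u\,A(h_ke_l)-(g_k-uh_k)\,Ae_l\ge w\quad\text{a.e. on }(1/k,k).$$
On a fixed compact subinterval of $(0,\infty)$, the coefficient $g_k-uh_k$ does not depend on $k$ once $k$ is large. By (5.5), the limit of this inequality is $Qw\ge w$. Since $w\ge0$ and $\|Qw\|\le\|w\|$, it follows that $Qw=w$.

Such functions $w$ span a dense subspace, so $A=L$ on $\mathcal D$. Now (2.3) and $W\ge U$ give $\operatorname{Lim}r_n(f)\ge R(f)$. The ultrafilter was arbitrary, so $r_n(f)\to R(f)$.

**Necessity.** If (5.1) or (5.2) fails, one of the following cases occurs. In each we define $M$, $\rho$ and, for $f\in\mathcal D$, a function $u$.

1. $\int_0^1m^2<\infty$. Take $M=m$, $\rho(x)=\int_0^xM^2$ and $u=f'/s$.
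2. $\int_1^\infty m^2<\infty$. Take $M=m$, $\rho(x)=\int_x^\infty M^2$ and $u=f'/s$.
3. (5.1) holds, $S$ is finite and $\int_1^\infty m^2S^2<\infty$. Take $M=mS$, $\rho(x)=\int_x^\infty M^2$ and $u=f+Sf'/s$.

In each case $Lf=u'/(2M)$ and $\rho'=\pm M^2$. Also $u^2/\rho$ vanishes at both ends. In case 3 this holds at the origin because $u$ is constant there and $\rho(0+)=\infty$.

Put $\tilde Lf=Lf\mp Mu/(4\rho)$. Integration by parts, as in the proof of Hardy's inequality, gives
$$\|\tilde Lf\|^2=\|Lf\|^2\mp\int\frac{(u^2)'}{8\rho}+\frac1{16}\Big\|\frac{Mu}\rho\Big\|^2=\|Lf\|^2-\frac1{16}\Big\|\frac{Mu}\rho\Big\|^2 .$$
This is strictly smaller than $\|Lf\|^2$ for every density in $\mathcal D$, since $u\equiv0$ would force $Lf=0$ and hence $f=0$.

The operator $\tilde L$ has the form $\frac12af''+\tilde cf'+df$. In cases 1 and 2, $d=0$. In case 3, $d=M/(4\rho)$ and $\int_0^1d^2=1/\{16\rho(1)\}$. By the existence part, the smaller limit $\|\tilde Lf\|^2+U(f)$ is attained. ∎

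With $b=\lambda n^{-2/5}$ and $\lambda>0$, expansion (4.1) corresponds to
$$a=\lambda x,\qquad c=\lambda\tau,\qquad s=x^{-2\tau},\qquad m=\lambda^{-1}x^{2\tau-1}.\tag{5.6}$$
Both conditions of Theorem 2 hold exactly when $\tau=1/4$.

### 5.2 Proper estimators

For $\tau=1/2$, condition (5.2) holds but (5.1) fails. The improvement found in Theorem 2 is, however, not available to a proper estimator.

**Theorem 3.** *Let $a=\lambda x$ and $c=\lambda/2$. Every proper non-negative kernel estimator that matches $R$ on $\mathcal D$ has $A=L$ on $\mathcal D$.*

*Proof.* Here $Lf=\frac\lambda2(xf')'$, and Lemma 5 applies. Let $f\in\mathcal D$ vanish beyond $x_0$, and let $k>x_0$. Lemma 2(i) with $H(x,t)=e_k(t)\{f(t)-f(x)\}^2$ gives
$$A(f^2)-2fAf+f^2Ae_k\ge af'^2\quad\text{a.e. on }(0,x_0).$$
Properness gives $\int_0^{x_0}T_n(f^2)\le\int f^2$, so $\int_0^{x_0}A(f^2)\le0$. Also $\|Ae_k\|\le1/k$. Integrating over $(0,x_0)$ and letting $k\to\infty$, we find
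$$\langle f,Af\rangle\le-\tfrac12\int af'^2=\langle f,Lf\rangle .$$
Thus $\Delta=A-L$ satisfies $\langle f,\Delta f\rangle\le0$. Together with (5.3), this gives, for every $z\ge0$,
$$\|\Delta f\|^2\le-2\langle Lf,\Delta f\rangle\le-2\langle Lf+zf,\Delta f\rangle .$$
Consequently
$$\|\Delta f\|\le2\|Lf+zf\|,\qquad f\in\mathcal D,\ z\ge0.\tag{5.7}$$

The operator $L$ is symmetric and non-positive on $\mathcal D$. Its closure $\bar L$ is therefore self-adjoint provided that $(I-L)\mathcal D$ is dense. Let $w\in L^2$ be orthogonal to this space. Then $Lw=w$ on $(0,\infty)$, so $w$ is a combination of the modified Bessel functions $\mathrm I_0$ and $\mathrm K_0$ at $\sqrt{8x/\lambda}$. Square integrability leaves $w=C\,\mathrm K_0(\sqrt{8x/\lambda})$, for which $xw'\to-C/2$ at the origin. Integration by parts gives $0=\langle w,f-Lf\rangle=\lambda Cf(0)/4$ for all $f\in\mathcal D$. Hence $w=0$, and $\bar L$ is self-adjoint.

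By (5.7) with $z=0$, the map $\Delta$ extends continuously in the graph norm to the domain of $\bar L$, and (5.7) persists there. Let $f$ have spectral support in $[-\Lambda,0]$. Split this interval into $N$ equal parts, and let $f_1,\dots,f_N$ be the corresponding orthogonal spectral components of $f$. Applying (5.7) to $f_j$, with $-z$ in the $j$th part, gives
$$\|\Delta f\|\le\frac{2\Lambda}N\sum_{j=1}^N\|f_j\|\le\frac{2\Lambda}{\sqrt N}\|f\| .$$
Thus $\Delta f=0$. Functions with bounded spectral support form a core for $\bar L$, so $\Delta=0$. ∎

### 5.3 Optimality of the two estimators

We now return to the full class $\mathcal F$.

**Theorem 4.** *Let $b=\lambda n^{-2/5}$ with $\lambda>0$ fixed. On $\mathcal F$, the estimator $\hat f_E$ is admissible among all non-negative kernel estimators, and $\hat f_P$ is admissible among the proper ones. In either case, a competitor $\tilde f_n$ that matches the limit risk of the estimator $\hat f$ on $\mathcal F$ satisfies*
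$$E\|\tilde f_n-\hat f\|^2=o(n^{-4/5})\quad\text{for every }f\in\mathcal F .$$

*Proof.* By Theorem 1, the limit risk is $R$ with the coefficients (5.6). Let $\tilde f_n$ match it. Theorem 2 or Theorem 3 gives $A=L$ on $\mathcal D$, and Lemma 5 gives $W\ge U$. By (2.3), $\|Ag\|\le\|Lg\|$ for every non-negative multiple $g$ of a member of $\mathcal F$.

Let $\chi$ be smooth with $0\le\chi\le1$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put $\chi_r(x)=\chi(x/r)$. For $f\in\mathcal F$ and $0<2\delta<N$, write
$$f=f\chi_\delta+f(\chi_N-\chi_\delta)+f(1-\chi_N).$$
Each term is a non-negative multiple of a member of $\mathcal F$. We examine their images under $A$ on $(2\delta,N)$.

On this interval $0\le A_n(f\chi_\delta)\le(\sup f)A_n\chi_\delta$ and $A\chi_\delta=L\chi_\delta=0$. So the first image vanishes there. The second term lies in $\mathcal D$, so its image equals $Lf$ there. The third image has norm at most
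$$\|L\{f(1-\chi_N)\}\|=\|(1-\chi_N)Lf-\lambda x\chi_N'f'-fL\chi_N\| .$$
This tends to zero as $N\to\infty$, because $|x\chi_N'|\le C1_{[N,\infty)}$ and $|L\chi_N|\le C/N$. Hence $Af=Lf$. By (2.3), $\operatorname{Lim}r_n(f)\ge R(f)$ for every ultrafilter, which proves admissibility.

The average $\bar f_n=(\tilde f_n+\hat f)/2$ belongs to the same class of competitors, and
$$E\|\bar f_n-f\|^2=\tfrac12E\|\tilde f_n-f\|^2+\tfrac12E\|\hat f-f\|^2-\tfrac14E\|\tilde f_n-\hat f\|^2 .$$
So $\bar f_n$ matches $R$, and its normalized MISE must also tend to $R(f)$. The last term is therefore $o(n^{-4/5})$. ∎

The optimal bandwidth of Section 4 depends on $f$, so a comparison of $MISE^*$ needs a further argument. Consider any family of non-negative kernels indexed by $b$. Suppose that for each $f\in\mathcal F$, as $b\to0$, its integrated squared bias and integrated variance are
$$\tfrac14b^2\{\mathcal B(f)+o(1)\}\quad\text{and}\quad n^{-1}b^{-1/2}\{\mathcal V(f)+o(1)\}.\tag{5.8}$$
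The functionals $\mathcal B$ and $\mathcal V$ are finite but otherwise arbitrary. The optimal MISE of the family is $MISE^*=\frac54\mathcal B^{1/5}\mathcal V^{4/5}n^{-4/5}$.

**Theorem 5.** *Let a family of non-negative kernels satisfy (5.8) on $\mathcal F$.*

(i) *If $MISE^*\le MISE^*(\hat f_E)$ throughout $\mathcal F$, then equality holds throughout $\mathcal F$.*

(ii) *If the family is proper, the same is true with $\hat f_P$ in place of $\hat f_E$.*

(iii) *$\sup_{f\in\mathcal F}MISE^*/MISE^*(\hat f_2)\ge\theta$. Both $\hat f_E$ and $\hat f_P$ attain this bound.*

*Proof.* Take $b=n^{-2/5}$. The resulting estimator is regular, with $\|Af\|^2\le\mathcal B(f)/4$ and $W(f)=\mathcal V(f)$ on $\mathcal F$. Suppose that for some $C>0$ and $\tau\in\{1/4,1/2\}$,
$$\mathcal B^{1/2}\mathcal V^2\le C\,B_\tau^{1/2}(\kappa V)^2\quad\text{on }\mathcal F.\tag{5.9}$$
Then $2\|Af\|W(f)^2\le CB_\tau(f)^{1/2}\{\kappa V(f)\}^2$. By homogeneity, this holds for all positive multiples of members of $\mathcal F$.

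Apply it to $g+\omega^{-1}f_\omega$, where $g\in\mathcal F$ and $f_\omega$ is as in Lemma 2(ii). Divide by $\omega$ and let $\omega\to\infty$. Since $W$ is monotone, we get
$$\|\alpha\psi\|\,\mathcal V(g)^2\le C\|x\psi\|\{\kappa V(g)\}^2 .$$
Lemma 4 gives $\mathcal V(g)>0$. Hence $\lambda=\operatorname{ess\,sup}\alpha(x)/x$ is finite, and $\lambda\mathcal V^2\le C(\kappa V)^2$ on $\mathcal F$.

On the other hand, Lemma 4 with $a=\lambda'x$ gives $\lambda'\mathcal V^2\ge(\kappa V)^2$ for every $\lambda'>\lambda$. Therefore $\lambda>0$ and $C\ge1$. With $\tau=1/2$ and (4.2), this proves (iii).

The hypotheses of (i) and (ii) are (5.9) with $C=1$. In that case $\mathcal V=\lambda^{-1/2}\kappa V$, and so $\mathcal B\le\lambda^2B_\tau$. The limit risk $\mathcal B/4+\mathcal V$ then matches that of $\hat f_E$, or of $\hat f_P$, with bandwidth $\lambda n^{-2/5}$. Theorem 4 forces $\mathcal B=\lambda^2B_\tau$, which is the asserted equality. ∎

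## 6. Examples

The table gives $MISE^*/MISE^*(\hat f_2)$ for the exponential density and for the two densities in Chen's simulation study. The entries are computed from Section 4. They compare leading terms and make no claim about small samples.

| Density | $\int f'^2$ | $\int(xf'')^2$ | $\hat f_1$ | Gamma, $\tau=1/4$ | $\hat f_P$ | $\hat f_E$ |
|---|---|---|---|---|---|---|
| gamma(1, 1) | 1/2 | 1/4 | 1.380 | 0.871 | 0.961 | 0.836 |
| gamma(2, 1) | 1/4 | 1/4 | 1.246 | 0.944 | 0.961 | 0.907 |
| gamma(3, 1) | 1/16 | 5/32 | 1.125 | 0.979 | 0.961 | 0.941 |

The ratio for $\hat f_E$ has infimum zero over $\mathcal F$. To see this, take a smooth, compactly supported $\zeta\ge0$ on the real line, not identically zero. Let $f\in\mathcal D$ be the density with $f'(x)$ proportional to $-x^{-1/2}\zeta(N^{-1}\log x)$. Then $B_{1/4}/\|f'\|^2=O(N^{-2})$, whereas $B_0\ge\|f'\|^2/4$.

Theorem 2 also settles the power laws $a=x^q$, $c=\tau x^{q-1}$ with $q<2$. Here $m=x^{2\tau-q}$, and $\int m^2$ diverges at both ends only when $\tau=(2q-1)/4$. For this shift, $S$ is infinite if $q\le3/2$. Otherwise $S$ is a multiple of a negative power of $x$, and (5.2) fails. The estimator of Theorem 2 is therefore admissible on $\mathcal D$ exactly when $\tau=(2q-1)/4$ and $q\le3/2$.
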